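\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\bi}{\bar\imath}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Beating Message Passing Takes Linearly Many Passes:\\ Deep Rotationally Invariant Models with Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many products with the weight matrices are needed to recover the input and the hidden layers of a network with rotationally invariant weights from its noisy output. Multi-layer vector approximate message passing (ML-VAMP) is believed to be the best efficient method for this task. We prove that no algorithm improves on a stable fixed point of its state evolution with fewer than $cn$ products, where $n$ is the width. The algorithm may be adaptive, may have unlimited computing power, and may even multiply by the matrices of singular vectors. The depth, the bounded spectra and the prior are arbitrary: the bound holds signal by signal, in terms of the error of the posterior-mean denoiser. When this error has a continuous limit, a bounded number of products comes arbitrarily close to the fixed point, and we determine the optimal error after every pass. The proof simulates any query algorithm from a single Gaussian observation of each hidden vector.
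\end{abstract}

\section{Introduction}

A signal $x=x^1\in\R^{n}$ is sent through the $L$-layer network
\begin{equation}\label{eq:model}
g^\ell=A_\ell x^\ell,\qquad x^{\ell+1}=\varphi_\ell(g^\ell,\xi^\ell),\qquad y=\psi(x^{L+1}+\sigma w).
\end{equation}
The weights $A_\ell\in\R^{n_{\ell+1}\times n_\ell}$ are rotationally invariant, the functions $\varphi_\ell$ and $\psi$ act entrywise, $\xi^\ell$ is optional hidden noise, and $w$ is standard Gaussian. The task is to estimate $x^1,\dots,x^L$ from $y$. For $L>1$ this is inference with a deep generative model \cite{bora}. For $L=1$ and a learned prior on $x$, it is the problem addressed by plug-and-play and diffusion-based solvers \cite{metzler,dps}. These methods, like gradient descent and Langevin dynamics, touch the weights only through matrix-vector products.

The sharpest guarantees belong to approximate message passing (AMP) \cite{dmm,manoel} and its versions for rotationally invariant matrices \cite{oamp,vamp,takeuchi,fan,zhang}. For \eqref{eq:model}, the error of ML-VAMP follows a scalar recursion called state evolution \cite{pandit}, and an alternative that needs no singular value decomposition performs comparably in experiments \cite{xu}. State evolution also holds for non-separable Lipschitz denoisers \cite{berthier,plugin}. The recursion can stop far above the Bayes error, and it is conjectured that no efficient algorithm then does better \cite{aubin,maillard}. Celentano, Montanari and Wu \cite{cmw}, and then Montanari and Wu \cite{mw}, proved that AMP is optimal among first-order methods with a bounded number of Lipschitz iterations, for one matrix with independent entries and an i.i.d.\ prior. For one rotationally invariant matrix, there are results within classes of iterations of bounded length for linear models \cite{lmoamp} and spiked models \cite{dudeja}. Lower bounds against unrestricted matrix-vector algorithms are known for eigenvector computation \cite{simchowitz} and ill-conditioned least squares \cite{braverman}. Cryptographic hardness of posterior sampling is known for specially built priors \cite{gupta}. These results do not say whether gradient methods can beat ML-VAMP in a deep model, or whether a solver with a perfect learned prior can beat denoising-based AMP.

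We answer both questions for all algorithms that use fewer than $cn$ products. Theorem~\ref{thm:barrier} shows that a point which state evolution maps strictly below itself blocks every such algorithm. It assumes no independence or smoothness of the prior, and the hidden layers may be deterministic ReLU layers. The order $n$ is the best possible, since $O(n)$ products reveal all the weights. Theorem~\ref{thm:exact} shows that state evolution gives the exact optimal error after each pass, even if a pass may carry linearly many vectors. For priors whose denoising error has a continuous limit, the two results give a dichotomy at a stable fixed point: any larger error costs $O(1)$ products, and any smaller error costs $\Omega(n)$. From earlier work we use the orthogonalization of queries \cite{mw} and the conditioning of Haar matrices \cite{vamp,takeuchi}, applied to each factor of the network as in \cite{pandit,xu}. The new step is a change of measure whose cost stays small over linearly many queries.

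\section{Query algorithms}\label{sec:alg}

For $u,v\in\R^d$, let $\langle u,v\rangle=u^Tv/d$ and $|v|^2=\langle v,v\rangle$. Distances and unit vectors refer to this normalization, and $\|\cdot\|$ is the usual Euclidean norm.

Write $A_\ell=O_{2\ell}\Lambda_\ell O_{2\ell-1}$, where $\Lambda_\ell$ is rectangular diagonal and $O_e$ is orthogonal of size $d_e$. The network becomes the chain
\begin{equation}\label{eq:chain}
z_1=x,\qquad z_{2e}=O_ez_{2e-1},\qquad z_{4\ell-1}=\Lambda_\ell z_{4\ell-2},\qquad z_{4\ell+1}=\varphi_\ell(z_{4\ell},\xi^\ell),
\end{equation}
so that $z_{4\ell-3}=x^\ell$ and $z_{4\ell}=g^\ell$. We call $i\in[4L]$ a \emph{port}. It is the input or the output side of the factor $e(i)=\lceil i/2\rceil$, and $\bi$ denotes the other port of that factor.

A \emph{query at port $i$} submits a vector $v$. It returns $O_{e(i)}v$ if $i$ is odd, and $O_{e(i)}^Tv$ if $i$ is even. An \emph{algorithm} knows the prior, the activations, the noise laws and all singular values. It receives $y$ and chooses each port and vector by an arbitrary measurable, possibly randomized, rule from what it has seen. A product with $A_\ell$ or $A_\ell^T$ costs two queries, and so does a product with any function of $A_\ell^TA_\ell$, such as a resolvent. Calls to a denoiser or score function of the prior are free.

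In the lower bounds, the algorithm may output a subspace $S$ and is charged only $\dist(z_i,S)^2$. A point estimate is covered by taking its span.

\section{State evolution as a lower bound}

\subsection{Model assumptions}\label{sec:ass}

The depth $L$, the noise level $\sigma>0$ and a bound $K$ are fixed. We let $n=n_1\to\infty$ with $n_{\ell+1}/n_\ell\to\delta_\ell\in(0,\infty)$. The signal, the noise vectors and the matrices $O_e$ are independent, and each $O_e$ is Haar distributed.

The singular values are at most $K$. Padded with zeros to length $n_\ell$, those of $A_\ell$ converge empirically to the law of a variable $\lambda_\ell\not\equiv0$. We treat them as deterministic; Gaussian weights are covered by conditioning on their singular values.

Each $\xi^\ell$ has i.i.d.\ entries. Each $\varphi_\ell$ is $K$-Lipschitz in its first argument, $\varphi_\ell(0,\xi)$ is sub-Gaussian, and $\varphi_\ell(G,\xi)$ is non-constant for Gaussian $G$. The map $\psi:\R\to\R$ is any measurable function, for example the identity or the sign.

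The \emph{prior} $\pi=\pi_n$ is any probability measure on $\{|x|\le K\}$ such that $|x|^2\to\rho_1>0$ in probability. For a standard Gaussian vector $G$, define the posterior-mean denoiser and its risk at a given signal by
\[
\eta_s(Y)=\E[x\mid sx+\sqrt s\,G=Y],\qquad m_x(s)=\E_G\big|x-\eta_s(sx+\sqrt s\,G)\big|^2 .
\]
Signal-wise risks were used in state evolution in \cite{metzler}. We say that the prior has \emph{profile} $m$ if $m:[0,\infty)\to(0,\infty)$ is continuous and, in probability, $m_x(0)\to m(0)$ and $\int_0^sm_x\to\int_0^sm$ for every $s$. Theorem~\ref{thm:barrier} does not require a profile. For an i.i.d.\ prior, the profile is the scalar minimum mean squared error (Lemma~\ref{lem:se}).

\subsection{Main result}

Set $\rho_{2\ell}=\rho_{2\ell-1}\E\lambda_\ell^2/\delta_\ell$ and $\rho_{2\ell+1}=\E\varphi_\ell(\sqrt{\rho_{2\ell}}\,G,\xi)^2$. In the \emph{decoupled model}, the rule $z_{2e}=O_ez_{2e-1}$ in \eqref{eq:chain} is replaced by independent draws $z_{2e}\sim\mathcal N(0,\rho_eI)$. The other vectors and $y$ are computed as before. The blocks $z_1$, $(z_2,z_3)$, $(z_4,z_5),\dots,(z_{4L},y)$ are then independent.

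For $\gamma\in[0,\infty)^{4L}$, add to this model the observations
\begin{equation}\label{eq:obs}
Y_i=\gamma_iz_i+\sqrt{\gamma_i}\,G_i,\qquad i\in[4L],
\end{equation}
with independent standard Gaussian vectors $G_i$. For $i\ge2$, let $M_i(\gamma)=\lim_n\E|z_i-\E[z_i\mid y,Y]|^2$. In a block with an activation, this is the error of a scalar estimation problem. In a block with singular values, for $i=4\ell-2$,
\[
M_i(\gamma)=\E\frac{1}{\rho_{2\ell-1}^{-1}+\gamma_i+\lambda_\ell^2\gamma_{i+1}},\qquad
M_{i+1}(\gamma)=\frac1{\delta_\ell}\,\E\frac{\lambda_\ell^2}{\rho_{2\ell-1}^{-1}+\gamma_i+\lambda_\ell^2\gamma_{i+1}} .
\]
If the prior has a profile, let $M_1(\gamma)=m(\gamma_1)$. The state evolution map $F$ is
\begin{equation}\label{eq:F}
F_{\bi}(\gamma)=\frac1{M_i(\gamma)}-\frac1{\rho_{e(i)}}-\gamma_i .
\end{equation}
This is the update of Bayes ML-VAMP \cite{pandit}, whose forward and backward precisions are $\rho_e^{-1}+\gamma_{2e}$ and $\gamma_{2e-1}$. We call $\gamma$ a \emph{barrier} if $F_i(\gamma)<\gamma_i$ for every port $i$.

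\begin{theorem}\label{thm:barrier}
Let the prior be arbitrary. Fix $\gamma\in[0,\infty)^{4L}$ and $D,h>0$, and let
\begin{equation}\label{eq:X}
\cX=\Big\{x:\ \frac1h\int_{\gamma_1}^{\gamma_1+h}m_x(s)\,ds\ge D\Big\}.
\end{equation}
Suppose that $\gamma$ is a barrier when $M_1(\gamma)$ is set to $D$. For every $\epsilon>0$ there is $c>0$, depending on the prior only through $K$ and $\rho_1$, with the following property. For every port $i$ and every algorithm that makes at most $cn$ queries and outputs a subspace $S$ of dimension at most $cn$,
\[
\PP\big(x\in\cX,\ \dist(z_i,S)^2<M_i(\gamma)-\epsilon\big)\to0 .
\]
\end{theorem}

Now suppose that the prior has a profile, and fix a sequence of ports $p_1,p_2,\dots$. Start from $\gamma^0=0$, and obtain $\gamma^t$ from $\gamma^{t-1}$ by replacing coordinate $\bar p_t$ with $F_{\bar p_t}(\gamma^{t-1})$. One forward and backward pass corresponds to the order $1,3,\dots,4L-1,4L,\dots,4,2$.

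\begin{theorem}\label{thm:exact}
Let the prior have a profile. Fix $T$, a port $i$ and $\epsilon>0$.

(a) There is an algorithm that makes at most one query at each of $p_1,\dots,p_T$, in this order, and returns $\hat z$ with $|\hat z-z_i|^2\le M_i(\gamma^T)+\epsilon$ with probability tending to one. If $z_i$ is some $x^\ell$ or $g^\ell$, it can be run without the singular vectors, using a number of products with the matrices $A_\ell$ and $A_\ell^T$ that does not depend on $n$.

(b) There is $c>0$ such that the following holds. Let an algorithm make at most $cn$ queries in $T$ batches, where batch $t$ consists of adaptive queries at port $p_t$, and let it output $S$ with $\dim S\le cn$. Then $\dist(z_i,S)^2\ge M_i(\gamma^T)-\epsilon$ with probability tending to one.
\end{theorem}

Part (a) needs no Lipschitz condition on $\eta_s$. If every port occurs infinitely often, $\gamma^t$ increases to the least fixed point $\gamma^\infty$ of $F$, which is finite (Lemma~\ref{lem:se}). We call $\gamma^\infty$ \emph{stable} if there are barriers arbitrarily close to it. It suffices that $F$ have a Jacobian $J$ at $\gamma^\infty$ with spectral radius below one, since $\gamma^\infty+t(I-J)^{-1}\mathbf 1$ is then a barrier for small $t>0$.

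\begin{corollary}\label{cor:dich}
Let the prior have a profile, let $\gamma^\infty$ be stable, and set $\mathsf E_\ell=M_{4\ell-3}(\gamma^\infty)$. For every $\epsilon>0$, the vector $x^\ell$ can be estimated with squared error $\mathsf E_\ell+\epsilon$ from $O(1)$ products, with probability tending to one. Reaching squared error $\mathsf E_\ell-\epsilon$ with probability bounded away from zero requires $\Omega(n)$ products.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:exact}(a) with $T$ large. For the second, take a barrier $\gamma$ close to $\gamma^\infty$ and $D$ slightly below $m(\gamma_1)$. For small $h$ we have $\PP(x\in\cX)\to1$, and Theorem~\ref{thm:barrier} applies.
\end{proof}

\subsection{Proof sketch}

The complete proofs are in the appendix. The queries to $O_e$ reveal its action on a subspace. The parts of $z_{2e-1}$ and $z_{2e}$ outside the revealed subspaces have the same squared length $R$. A query at port $i$ that lowers $R$ to $R'$ behaves like a Gaussian observation of $z_{\bi}$ with signal-to-noise ratio $1/R'-1/R$. These increments telescope, which is the origin of \eqref{eq:F}.

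Appendix~\ref{app:sim} states this precisely for a prescribed sequence of decrements: the true model is dominated by the decoupled model, up to a factor $e^{\tau n}$ with $\tau$ as small as we wish. In the decoupled model, beating $M_i(\gamma)$ has exponentially small probability. After rounding there are only $e^{O(cn)}$ sequences of decrements, so a union bound covers all adaptive strategies. No error accumulates, because the bound is applied once, to the first query that would cross the barrier.

\section{Compressed sensing with a general prior}

For one layer, the barrier condition takes a form that involves neither the spectrum nor the output channel.

\begin{corollary}\label{cor:cs}
Let $L=1$, fix $s,D,h>0$, and define $\cX$ by \eqref{eq:X} with $\gamma_1=s$. If the sampling ratio satisfies $\delta_1<sD$, then for every $\epsilon>0$ there is $c>0$ such that every estimator $\hat x$ using at most $cn$ queries obeys
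\[
\PP\big(x\in\cX,\ |\hat x-x|^2<D-\epsilon\big)\to0 .
\]
\end{corollary}

\begin{proof}
If $D>(\rho_1^{-1}+s)^{-1}$, then Lemma~\ref{lem:lower}, applied to the linear estimator, gives $\PP(x\in\cX)\to0$. Otherwise, choose $P$ with $1/D<P+s<s/\delta_1$, and set $\gamma_2=P-\rho_1^{-1}>0$. The first inequality says that $F_2<\gamma_2$. At least a fraction $1-\delta_1$ of the padded singular values vanish, so $M_2\ge(1-\delta_1)/P>1/(P+s)$. This says that $F_1<\gamma_1$. Finally, take $\gamma_3>K^2/\sigma^2$, so that $F_3<\gamma_3$ by Lemma~\ref{lem:se}, and take $\gamma_4>F_4$, noting that $F_4$ depends only on $\gamma_2$ and $\gamma_3$. Then $\gamma$ is a barrier.
\end{proof}

For a prior with a profile, an error below $m(s)$ therefore requires $\delta_1\ge s\,m(s)$ or linearly many products. With a Gaussian design and no noise, the recursion of denoising-based AMP is $s_{t+1}=\delta_1/m(s_t)$ \cite{metzler}, and it diverges once $\delta_1>\sup_s s\,m(s)$. So no choice of spectrum, and no solver with $o(n)$ products, lowers this threshold. Spatially coupled designs \cite{coupling} can lower it, but they are not rotationally invariant.

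The obstruction is computational. Take $y=Ax+\sigma w$ with $x$ uniform on $\{\pm1\}^n$, entries $A_{jk}\sim\mathcal N(0,1/n)$ and $\delta_1=0.4$. Here $m(1)=1-\E\tanh(1+G)\approx0.45$. For every $\sigma>0$, an error below $0.44$ thus requires $\Omega(n)$ products. On the other hand, if $|x'-x|^2\ge\epsilon$, then $\PP(|A(x'-x)|\le4\sigma)\le(C\sigma/\sqrt\epsilon)^{n_2}$. By a union bound, exhaustive least squares has error at most $\epsilon$ once $\sigma$ is small.

\section{Concluding remarks}

We have shown that state evolution limits every algorithm with a sublinear number of matrix-vector products, at any fixed depth and for any prior. This is an oracle bound, and optimality among all polynomial-time algorithms remains a conjecture. Output noise is necessary: for a discrete prior, one row of $A$ and one noiseless measurement determine $x$. Corollary~\ref{cor:dich} also excludes unstable fixed points, from which spectral methods can escape \cite{zhang}; Theorem~\ref{thm:barrier} then applies at the next barrier. We have not optimized $c$, and the optimal error with $\alpha n$ products, as a function of $\alpha$, is open.

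\appendix

All bounds below hold for sufficiently large $n$, uniformly over algorithms. ``With high probability'' means with probability tending to one.

\subsection{General simulation theorem}\label{app:sim}

\emph{Normal form.} Let $V_i(j)$ be the span of the queries made at port $i$ and the answers to queries at port $\bi$, up to step $j$. The algorithm knows how $O_e$ maps $V_{2e-1}(j)$ onto $V_{2e}(j)$. We may therefore assume that the $j$th query, made at port $i_j$, is a unit vector orthogonal to $V_{i_j}(j-1)$.

Denote this query by $v_{i_j,j}$ and its answer by $v_{\bi_j,j}$. Let $I_e(j)=\{l\le j:e(i_l)=e\}$. The vectors $v_{i,l}$ with $l\in I_{e(i)}(j)$ form an orthonormal basis of $V_i(j)$. The \emph{transcript} $\mathsf t$ consists of $y$, the random seed, and all queries and answers. In the true model the two ports share the coefficient
\[
a_j=\langle v_{i_j,j},z_{i_j}\rangle=\langle v_{\bi_j,j},z_{\bi_j}\rangle .
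\]

\emph{Schedules.} A \emph{schedule} is a sequence of ports and real numbers $(i_j,\alpha_j)_{j\le k}$, which we denote by $\alpha$. Its residuals are $R_e(j)=\rho_e-\sum_{l\in I_e(j)}\alpha_l^2$. While they are positive, define
\[
\theta_j=\frac{\alpha_j}{\sqrt{R_{e(i_j)}(j-1)\,R_{e(i_j)}(j)}},\qquad \Gamma_i(j)=\sum_{l\le j:\ \bi_l=i}\theta_l^2 .
\]
We call $\Gamma(j)$ the \emph{state}. Since $\theta_j^2=1/R_e(j)-1/R_e(j-1)$ for $e=e(i_j)$,
\begin{equation}\label{eq:tele}
1/R_e(j)=1/\rho_e+\Gamma_{2e-1}(j)+\Gamma_{2e}(j).
\end{equation}
A run of an algorithm has the random schedule $(i_j,a_j)$.

Let $\alpha,\alpha'$ have the same ports and all residuals at least $r>0$. By Cauchy--Schwarz, $\sum_j|\alpha_j^2-\alpha_j'^2|\le C\|\alpha-\alpha'\|$, and this also bounds the difference of any two corresponding residuals. Hence
\begin{equation}\label{eq:lip}
|\Gamma_i(k)-\Gamma_i'(k)|\le C_r\|\alpha-\alpha'\|,
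\end{equation}
where $C_r$ does not depend on $k$.

\emph{The simulation.} Fix a deterministic schedule $\alpha$. If the algorithm stops early or departs from the scheduled ports, continue it with arbitrary queries in normal form at those ports. Under the law $\Q_\alpha$, the pair $(z,y)$ follows the decoupled model, and the $j$th answer is the normalized projection onto $V_{\bi_j}(j-1)^\perp$ of
\begin{equation}\label{eq:Xj}
X_j=\theta_jz_{\bi_j}+G_j' .
\end{equation}
Here the $G'_j$ are fresh standard Gaussian vectors. The sums $Y_i=\sum_{j:\,\bi_j=i}\theta_jX_j$ are sufficient statistics, and they have the law \eqref{eq:obs} with $\gamma=\Gamma(k)$. Under $\Q_\alpha$, the transcript is therefore a randomized function of $(y,Y)$.

In the true model, let
\[
\cT_\zeta=\Big\{\max_e\big||z_{2e}|^2-\rho_e\big|\le\zeta,\ |w|\le2\Big\}.
\]
Given the earlier layers, $z_{2e}$ is uniform on the sphere of radius $|z_{2e-1}|$. By induction on $e$, it can be coupled to within $o(1)$ of a vector with law $\mathcal N(0,\rho_eI)$, and the law of large numbers then gives the next norm. Thus $\PP(\cT_\zeta)\to1$ for each $\zeta>0$.

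\begin{theorem}\label{thm:sim}
For all $r,\tau>0$ there are $\zeta,c>0$ such that the following holds for every algorithm and every schedule $\alpha$ of length $k\le cn$ with residuals at least $r$. Let $\cE,\cE'$ be measurable sets such that $(z,\mathsf t)\in\cE$, $z_1'=z_1$ and $\max_i|z'_i-z_i|\le\tau$ together imply $(z',\mathsf t)\in\cE'$, where $\mathsf t$ is the transcript up to step $k$. Then
\[
\PP\big(\cE\cap\cT_\zeta\cap\{\text{the first $k$ ports are those of }\alpha,\ \|a-\alpha\|\le\zeta\}\big)\le e^{\tau n}\,\Q_\alpha(\cE').
\]
\end{theorem}

The statement remains true when $\zeta$ is decreased.

\subsection{Proof of Theorem \ref{thm:sim}}

Constants $C$ depend only on $r$ and the model parameters. We take $\zeta$ small, and then $c$ small in terms of $\zeta$. Write $R_e=R_e(k)$, $I_e=I_e(k)$, $V_i=V_i(k)$ and
\[
\Xi=\prod_e(\rho_e/R_e)^{d_e/2}.
\]
Let $p$ be the probability to be bounded. Let $\nu_y$ be the law of the transcript when the algorithm runs on a fixed input $y$ against independent Haar matrices. Under $\Q_0$, draw $(z,y)$ from the decoupled model and then $\mathsf t\sim\nu_y$. We compare both $\PP$ and $\Q_\alpha$ with $\Q_0$.

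\emph{Step 1: from $\PP$ to $\Q_0$.} Put $W=z_{4L+1}+\sigma w$, and let $\phi_\sigma$ be the density of $\sigma w$. For $f\ge0$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\E f(z,W,\mathsf t)=\int dW\;\E_{x,\xi}\int\nu_{\psi(W)}(d\mathsf t)\;\E_O\big[\phi_\sigma(W-z_{4L+1})f(z,W,\mathsf t)\,\big|\,\mathsf t\big].
\end{equation}
Inside this integral $W$ is fixed, so Lemma~\ref{lem:haar} describes the matrices given $\mathsf t$. The chain can be generated in order by
\[
z_{2e}=\sum_{l\in I_e}a_lv_{2e,l}+\Big(|z_{2e-1}|^2-\sum_{l\in I_e}a_l^2\Big)^{1/2}\omega_e,\qquad a_l=\langle v_{2e-1,l},z_{2e-1}\rangle,
\]
where the $\omega_e$ are independent uniform unit vectors in $V_{2e}^\perp$.

Realize $\omega_e$ as the normalized projection of a standard Gaussian vector $H_e\in\R^{d_e}$. Let $\mathcal B$ be the event that, for every $e$, the projection of $H_e$ on $V_{2e}$ has length at most $\zeta$, and its projection on $V_{2e}^\perp$ has length within $\zeta$ of $1$. Given $\mathsf t$, this event is independent of the $\omega_e$ and has probability at least $1/2$. We may insert $\mathbf 1_{\mathcal B}$ in \eqref{eq:fubini} at the cost of a factor $2$.

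Define $z'_1=x$ and
\[
z'_{2e}=\sum_{l\in I_e}\alpha_lv_{2e,l}+\sqrt{R_e}\,H_e .
\]
Compute $z'_{2e+1}$ from $z'_{2e}$ by \eqref{eq:chain}, with the same noise $\xi$. Now work on the intersection of $\mathcal B$ with the event defining $p$. Comparing the two displays gives $|z'_{2e}-z_{2e}|\le C\zeta$. The Lipschitz bounds then give $|z_i'-z_i|\le C\zeta$ for all $i\le4L+1$. This has three consequences.

First, if $C\zeta\le\tau$, then $(z',\mathsf t)\in\cE'$. By Bessel's inequality, $(z',\mathsf t)$ also lies in the set $\mathcal C_{C\zeta}$, where
\begin{equation}\label{eq:C}
\mathcal C_\kappa=\Big\{(z,\mathsf t):\ \big||z_i|^2-\rho_{e(i)}\big|\le\kappa\ \text{ and }\sum_{l\in I_{e(i)}}\big(\langle v_{i,l},z_i\rangle-\alpha_l\big)^2\le\kappa^2\ \text{ for all ports }i\Big\}.
\end{equation}
Second, since $|W-z_{4L+1}|\le2\sigma$, we have $\phi_\sigma(W-z_{4L+1})\le e^{C\zeta n}\phi_\sigma(W-z'_{4L+1})$.

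Third, given $\mathsf t$, the vectors $z'_{2e}$ are independent Gaussians. On our event, the density of $z'_{2e}$ with respect to $\mathcal N(0,\rho_eI)$ is
\[
\Big(\frac{\rho_e}{R_e}\Big)^{d_e/2}\exp\Big(\frac{d_e}2\Big[\frac{|z'_{2e}|^2}{\rho_e}-|H_e|^2\Big]\Big)\le\Big(\frac{\rho_e}{R_e}\Big)^{d_e/2}e^{C\zeta n}.
\]
After these substitutions, \eqref{eq:fubini} is an integral with respect to $\Q_0$. Therefore
\begin{equation}\label{eq:step1}
p\le2e^{C\zeta n}\,\Xi\;\Q_0(\cE'\cap\mathcal C_{C\zeta}).
\end{equation}

\emph{Step 2: from $\Q_0$ to $\Q_\alpha$.} For step $j$, write $e=e(i_j)$, $R=R_e(j-1)$ and
\[
\beta_j=\alpha_j^2/R,\qquad s_j=\sqrt{1-\beta_j}=\sqrt{R_e(j)/R}.
\]
Let $z^\perp$ be the projection of $z_{\bi_j}$ on $V_{\bi_j}(j-1)^\perp$. This space has a deterministic dimension $d'_j\ge d_e-k$.

Under both laws, the answer is $N_j/|N_j|$ for a Gaussian vector $N_j$ in this space. Under $\Q_0$, the vector $N_j$ is standard. Under $\Q_\alpha$, we take $N_j$ to be the projection of $s_jX_j$, which has mean $(\alpha_j/R)z^\perp$ and covariance $s_j^2I$. Put $t_j=|N_j|$ and $\hat a_j=\langle v_{\bi_j,j},z_{\bi_j}\rangle$. The conditional log-likelihood ratio of $N_j$, for $\Q_\alpha$ against $\Q_0$, is
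\begin{align*}
&-d'_j\log s_j-\frac{d_e}{2s_j^2}\Big(t_j^2-\frac{2t_j\hat a_j\alpha_j}{R}+\frac{\alpha_j^2|z^\perp|^2}{R^2}\Big)+\frac{d_et_j^2}2\\
&\qquad=-d'_j\log s_j-\frac{d_e}{2s_j^2}\Big[\beta_j(t_j-1)^2+\frac{2t_j\alpha_j(\alpha_j-\hat a_j)}R+\beta_j\Big(\frac{|z^\perp|^2}R-1\Big)\Big].
\end{align*}

Under $\Q_0$, the radii $t_j$ are independent of $(z,\mathsf t)$. By chi-square tail bounds and a union bound, $\max_j|t_j-1|\le\zeta$ with probability at least $1/2$. Suppose that this holds and that $(z,\mathsf t)\in\mathcal C_{C\zeta}$. Then $||z^\perp|^2-R|\le C\zeta$ at every step, and $\|\hat a-\alpha\|\le C\zeta$. We also have $s_j^{-2}\le C$, $\sum_j\beta_j\le C$ and $\|\alpha\|\le C$. By Cauchy--Schwarz, the square brackets contribute at most $C\zeta n$ in total, whatever the value of $k$.

The remaining terms telescope:
\[
-\sum_jd'_j\log s_j\ge\sum_e\frac{d_e-k}2\log\frac{\rho_e}{R_e}\ge\log\Xi-Ck .
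\]
Hence $\Q_0(\cE'\cap\mathcal C_{C\zeta})\le2\,\Xi^{-1}e^{C(\zeta+c)n}\,\Q_\alpha(\cE')$. With \eqref{eq:step1}, this gives $p\le4e^{C(\zeta+c)n}\Q_\alpha(\cE')$, which proves the theorem for small $\zeta$ and $c$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:barrier}}\label{app:barrier}

For $u,s\ge0$, let $\Psi(u,s)=u/(1+su)$. This is the error obtained by linearly combining an estimate of error $u$ with a fresh observation of signal-to-noise ratio $s$. The function is increasing and $1$-Lipschitz in $u$, and it is $u^2$-Lipschitz in $s$. Below, the condition $\Gamma(j)\le\gamma$ includes positivity of the residuals.

\begin{proposition}\label{prop:step}
Fix $\gamma$, $D$, $h$, a port $i$ and $\epsilon>0$, and set $M_1(\gamma)=D$. There is $c>0$ such that the following holds. Let an algorithm make at most $cn$ queries and name, after each step $j\ge0$, a subspace $S_j$ of dimension at most $cn$. With high probability, if $x\in\cX$, then every $j$ at which the state of the run satisfies $\Gamma(j)\le\gamma$ also satisfies
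\begin{equation}\label{eq:one}
\Psi\big(\dist(z_i,S_j)^2,\ \gamma_i-\Gamma_i(j)\big)\ge M_i(\gamma)-\epsilon .
\end{equation}
\end{proposition}

\begin{proof}
Write $M=M_i(\gamma)$ and $\rho=\rho_{e(i)}$, and assume $\epsilon<M$. By \eqref{eq:tele}, a schedule with state at most $\gamma$ has residuals at least some $r=r(\gamma)>0$. We will choose $\tau$ small, then $\zeta$ small enough for Theorem~\ref{thm:sim}, and then $c$. Enlarge each $S_j$ to dimension $q=\lfloor cn\rfloor$, and choose an orthonormal basis $u_1,\dots,u_q$ as a function of the transcript.

For each $j\le cn$ and each sequence of $j$ ports, take a $\zeta$-net inside the set of schedules with state at most $\gamma$. Take also a $\tau$-net of the Euclidean ball of radius $\sqrt{\rho+1}$ in $\R^q$. The number of pairs $(\alpha,b)$ of net points is at most
\begin{equation}\label{eq:count}
(cn+1)\,(4L)^{cn}(C/\zeta)^{cn}(C/\tau)^{cn}.
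\end{equation}
For such a pair, let $s=\gamma_i-\Gamma_i(j)$ be computed from $\alpha$, and define
\[
\hat z_0=\sum_lb_lu_l,\qquad U=\max\{u\in[0,\rho+1]:\ \Psi(u,s)\le M-\epsilon/2\}.
\]

Suppose that $\cT_\zeta$ holds, that $x\in\cX$, and that \eqref{eq:one} fails at a step with $\Gamma(j)\le\gamma$. Choose $\alpha$ within $\zeta$ of $a$, and $b$ within $\tau$ of the coordinates of the projection of $z_i$ on $S_j$. Then $|\hat z_0-z_i|^2\le\dist(z_i,S_j)^2+\tau^2\le\rho+1$. By \eqref{eq:lip},
\[
\Psi(|\hat z_0-z_i|^2,s)\le M-\epsilon+\tau^2+C\zeta\le M-\epsilon/2 .
\]
So the event $\cE=\{x\in\cX,\ |\hat z_0-z_i|\le\sqrt U\}$ occurs. We apply Theorem~\ref{thm:sim} with $\cE'=\{x\in\cX,\ |\hat z_0-z_i|\le\sqrt U+\tau\}$.

Under $\Q_\alpha$, add fresh observations that raise every signal-to-noise ratio to its value in $\gamma$. At port $i$, the new observation is $Y'=sz_i+\sqrt s\,G$. The estimator $\hat z=(\hat z_0+UY')/(1+sU)$ satisfies
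\[
\hat z-z_i=\frac{\hat z_0-z_i+U\sqrt s\,G}{1+sU},
\]
and $G$ is independent of $\hat z_0-z_i$. On $\cE'$, Gaussian concentration gives
\[
|\hat z-z_i|^2\le\Psi(U,s)+C\tau+\epsilon/8\le M-\epsilon/4,
\]
outside an event of exponentially small probability. By sufficiency, $\hat z$ is a randomized function of $y$ and the observations \eqref{eq:obs} at level $\gamma$. Lemma~\ref{lem:lower} now yields $\Q_\alpha(\cE')\le e^{-c_1n}$, where $c_1>0$ does not depend on $\alpha$, $b$ or the small parameters $\tau,\zeta,c$.

Take $\tau<c_1/3$, and then $c$ so small that \eqref{eq:count} is at most $e^{c_1n/3}$. The failure probability is at most $\PP(\cT_\zeta^c)+e^{-c_1n/3}$.
\end{proof}

We now prove the theorem. Put $R_e^*=(\rho_e^{-1}+\gamma_{2e-1}+\gamma_{2e})^{-1}$. The inequality $F_{\bi}(\gamma)<\gamma_{\bi}$ is equivalent to $M_i(\gamma)>R^*_{e(i)}$. Decrease $\epsilon$ so that $M_i(\gamma)-2\epsilon>R^*_{e(i)}$ for all $i$.

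Apply Proposition~\ref{prop:step} at each port $i$. If the next query is at $i$, take $S_j=V_i(j+1)$, which is known before the answer arrives. Otherwise take $S_j=\{0\}$. Work on $\cT_\epsilon\cap\{x\in\cX\}$ and on the events given by the proposition.

We claim that $\Gamma(j)\le\gamma$ at every step. This holds for $j=0$. Suppose that it holds at $j$, that the next query is at port $i$, and let $e=e(i)$. The residual $R_e(j+1)$ is within $\epsilon$ of $\dist(z_i,S_j)^2$. By \eqref{eq:one}, it is positive and
\[
\Psi\big(R_e(j+1),\gamma_i-\Gamma_i(j)\big)>R_e^* .
\]
Take reciprocals and use \eqref{eq:tele}, together with $\Gamma_i(j+1)=\Gamma_i(j)$. This gives
\[
\rho_e^{-1}+\gamma_i+\Gamma_{\bi}(j+1)<\rho_e^{-1}+\gamma_i+\gamma_{\bi}.
\]
No other coordinate changes, so the claim follows.

Finally, apply Proposition~\ref{prop:step} to the output subspace and use $\Psi(u,s)\le u$. \hfill$\square$

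\subsection{Proof of Theorem \ref{thm:exact}}

If the prior has a profile, Proposition~\ref{prop:step} holds with $M_1(\gamma)=m(\gamma_1)$ and without the condition $x\in\cX$. Indeed, $\PP(x\in\cX)\to1$ when $D<m(\gamma_1)$ and $h$ is small.

\emph{Part (b).} We show by induction on $t$ that, for every $\epsilon>0$ and small enough $c$, the state after batch $t$ is at most $\gamma^t+\epsilon\mathbf 1$ with high probability. Let $\gamma$ equal $\gamma^t_{\bar p_t}+\epsilon$ in coordinate $\bar p_t$, and equal $\gamma^{t-1}+\epsilon'\mathbf 1$ elsewhere. The function $F_{\bar p_t}$ is continuous and does not depend on coordinate $\bar p_t$. Hence $F_{\bar p_t}(\gamma)<\gamma_{\bar p_t}$ for small $\epsilon'\le\epsilon$.

By the induction hypothesis with $\epsilon'$, batch $t$ starts from a state at most $\gamma$. For a query at $p_t$, the induction step in Appendix~\ref{app:barrier} uses only the inequality just proved. So the state stays at most $\gamma\le\gamma^t+\epsilon\mathbf 1$. Proposition~\ref{prop:step} and continuity of $M_i$ give the bound on the output.

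\emph{Part (a).} Delete the steps with $\gamma^t=\gamma^{t-1}$. For the others, put $e=e(p_t)$ and
\[
\alpha_t=\Big[\big(\rho_e^{-1}+\gamma^{t-1}_{2e-1}+\gamma^{t-1}_{2e}\big)^{-1}-M_{p_t}(\gamma^{t-1})\Big]^{1/2}>0 .
\]
By \eqref{eq:F} and \eqref{eq:tele}, the schedule $(p_t,\alpha_t)$ has state $\Gamma(t)=\gamma^t$. We prove two statements by induction on $k$.

\begin{itemize}
\item[$(\mathrm P_k)$] For every $\zeta>0$, some algorithm queries $p_1,\dots,p_k$ and has $\|a-\alpha\|\le\zeta$ with high probability.
\item[$(\mathrm E_k)$] For all $i$ and $\epsilon>0$, there are $\zeta>0$ and an estimator $\hat z$ with this property: after any algorithm as in $(\mathrm P_k)$, we have $|\hat z-z_i|^2\le M_i(\gamma^k)+\epsilon$ with high probability.
\end{itemize}
Statement $(\mathrm P_0)$ is empty.

\emph{$(\mathrm E_k)$.} If $i=1$ and $\gamma_1^k=0$, use the prior mean. Otherwise take $f,\cX',\kappa$ from Lemma~\ref{lem:upper}, at level $\gamma^k$ and accuracy $\epsilon/2$. From the transcript, form
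\[
\tilde X_j=\frac{v_{\bar p_j,j}}{s_j}+\theta_j\sum_{l\in I_{e(p_j)}(j-1)}\alpha_lv_{\bar p_j,l},\qquad
\tilde Y_{i'}=\sum_{j\le k:\ \bar p_j=i'}\theta_j\tilde X_j,\qquad \hat z=f(y,\tilde Y),
\]
with $s_j$ as in Step 2 above.

Consider the law $\Q_\alpha$, and let $\Pi$ project on $V_{\bar p_j}(j-1)$. By \eqref{eq:Xj},
\[
X_j=|(I-\Pi)X_j|\,v_{\bar p_j,j}+\theta_j\Pi z_{\bar p_j}+\Pi G'_j .
\]
The projection $\Pi$ has bounded rank, and $G_j'$ is independent of $(\Pi,z)$. Moreover, $1+\theta_j^2R_{e(p_j)}(j-1)=s_j^{-2}$. So on the set $\mathcal C_{\kappa'}$ of \eqref{eq:C}, outside an event of exponentially small probability, we have $|\Pi G_j'|\le\kappa'$ and $\big||(I-\Pi)X_j|-1/s_j\big|\le C\kappa'$. It follows that $|\tilde X_j-X_j|\le C\kappa'$.

Fix $\kappa'$ so small that this gives $\max_{i'}|\tilde Y_{i'}-Y_{i'}|\le\kappa$. By Lemma~\ref{lem:upper}, the event
\[
\cE'=\mathcal C_{\kappa'}\cap\{x\in\cX',\ |\hat z-z_i|^2>M_i(\gamma^k)+\epsilon/2\}
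\]
has $\Q_\alpha(\cE')\le e^{-c_1n}$, with $c_1>0$ independent of the algorithm. Define $\cE$ in the same way, with $\kappa'/2$ in place of $\kappa'$ and $\epsilon$ in place of $\epsilon/2$. Theorem~\ref{thm:sim} applies to this pair for a small $\tau<c_1$. Take its $\zeta$ to be at most $\kappa'/2$. Under $\PP$, the events $\cT_\zeta$, $\|a-\alpha\|\le\zeta$ and $x\in\cX'$ have high probability, and the first two imply $\mathcal C_{\kappa'/2}$. This proves $(\mathrm E_k)$.

\emph{$(\mathrm P_{k+1})$.} Let $i=p_{k+1}$ and $M=M_i(\gamma^k)$. Use $(\mathrm P_k)$ and $(\mathrm E_k)$ to obtain $\hat z$, and set $S=V_i(k)+\operatorname{span}(\hat z)$. By \eqref{eq:lip}, the state of the run is at most $\gamma^k+C\zeta\mathbf 1$. For small $\zeta$, Proposition~\ref{prop:step} and continuity give, with high probability,
\[
M-\epsilon\le\dist(z_i,S)^2\le|\hat z-z_i|^2\le M+\epsilon .
\]
Query the normalized projection $v$ of $\hat z$ on $V_i(k)^\perp$. Then
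\[
a_{k+1}^2=\dist(z_i,V_i(k))^2-\dist(z_i,S)^2=\alpha_{k+1}^2+O(\epsilon+\zeta).
\]
In particular, that projection is nonzero when $\epsilon$ and $\zeta$ are small. By Pythagoras, $\hat z$ is within $\sqrt{2\epsilon}$ of the projection of $z_i$ on $S$. Hence $a_{k+1}\ge\langle v,\hat z\rangle-\sqrt{2\epsilon}\ge-\sqrt{2\epsilon}$, which fixes the sign. Since $\epsilon$ and then $\zeta$ can be taken arbitrarily small, $(\mathrm P_{k+1})$ follows.

\emph{Removing the singular vectors.} Store each vector $v$ at port $4\ell-2$ as $O_{2\ell-1}^Tv$, and each vector $v$ at port $4\ell-1$ as $O_{2\ell}v$. In this representation every query is the identity map, inner products are unchanged, and $\Lambda_\ell,\Lambda_\ell^T$ act as $A_\ell,A_\ell^T$. At these ports our algorithm uses only linear combinations, inner products and the polynomial estimators of Lemma~\ref{lem:upper}. It can thus be run exactly with a bounded number of products. Polynomials replace the linear step of VAMP in a similar way in \cite{mamp}. \hfill$\square$

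\subsection{Useful lemmas}

\begin{lemma}\label{lem:haar}
Run an algorithm with a fixed input against independent Haar matrices. Given the transcript, the matrices are independent. Each $O_e$ acts on $V_{2e-1}$ as recorded, and it acts on $V_{2e-1}^\perp$ as a uniformly random isometry onto $V_{2e}^\perp$.
\end{lemma}

This is the conditioning lemma of \cite{vamp,takeuchi}, applied one query at a time. Each query is determined by the earlier transcript and constrains only one matrix.

For the next lemma, let $B_u$ be a Brownian motion in $\R^n$, and set
\[
\mathsf Y_u=ux+B_u,\qquad Z_u=\int e^{x'^T\mathsf Y_u-u\|x'\|^2/2}\,\pi(dx'),\qquad J_u=x^T\mathsf Y_u-\tfrac u2\|x\|^2-\log Z_u .
\]

\begin{lemma}\label{lem:path}
Fix $x$ with $|x|\le K$, and fix $s,t>0$. With probability at least $1-4e^{-t^2n/(128K^2s)}$, both $2J_s/n$ and $\int_0^s|x-\eta_u(\mathsf Y_u)|^2du$ are within $t$ of $\int_0^sm_x(u)\,du$.
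\end{lemma}

\begin{proof}
It\^o's formula gives $d\log Z_u=\eta_u^Td\mathsf Y_u-\frac12\|\eta_u\|^2du$. This yields the pointwise information--estimation identity (see \cite{venkat})
\[
J_s=\frac12\int_0^s\|x-\eta_u\|^2du+\int_0^s(x-\eta_u)^TdB_u .
\]
In particular, $\E J_s=\frac n2\int_0^sm_x$. The martingale has quadratic variation at most $4K^2ns$. Also,
\[
J_s=-\log\int e^{(x'-x)^TB_s-s\|x'-x\|^2/2}\,\pi(dx')
\]
is a $2K\sqrt n$-Lipschitz function of $B_s$. So each of $J_s-\E J_s$ and the martingale exceeds $tn/4$ in absolute value with probability at most $2e^{-t^2n/(128K^2s)}$.
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $\gamma,D,h$, a port $i$ and $\epsilon>0$, and set $M_1(\gamma)=D$. There is $c_0>0$ such that, in the decoupled model, every randomized estimator $\hat z(y,Y)$ satisfies
\[
\Pr\big(x\in\cX,\ |\hat z-z_i|^2\le M_i(\gamma)-\epsilon\big)\le e^{-c_0n}.
\]
\end{lemma}

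\begin{proof}
Let $i\ge2$ and $d=d_{e(i)}$. The coordinates $z_{i,l}$ and their observations $\mathcal F_l$ form independent pairs. For $b>0$, Markov's inequality bounds the probability by
\[
e^{bd(M_i-\epsilon)}\prod_{l\le d}\E\Big[\sup_{t\in\R}\E\big(e^{-b(t-z_{i,l})^2}\,\big|\,\mathcal F_l\big)\Big].
\]
In a block with singular values, the posteriors are Gaussian, with bounded variances $\upsilon_l$ whose average tends to $M_i$. The $l$th factor is $(1+2b\upsilon_l)^{-1/2}$, and a small $b$ gives the claim.

In a block with an activation, every factor equals $1-b\,\E\inf_tf_b(t)$, where
\[
f_b(t)=b^{-1}\E\big(1-e^{-b(t-z_{i,1})^2}\,\big|\,\mathcal F_1\big).
\]
The functions $f_b$ are continuous on the compact set $[-\infty,\infty]$. As $b\downarrow0$, they increase to $\E((t-z_{i,1})^2\mid\mathcal F_1)$. Their minima therefore increase to the posterior variance. By monotone convergence, $\E\inf f_b\ge M_i-\epsilon/2$ for some $b>0$, and the bound is at most $e^{-bd\epsilon/2}$.

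Now let $i=1$ and $s=\gamma_1$. The other blocks are independent of $x$, so $\hat z$ is a randomized function of $\mathsf Y_s$. Projecting on the ball, we may assume $|\hat z|\le K$. Put $\Delta=\mathsf Y_{s+h}-\mathsf Y_s$ and
\[
\mathsf L=e^{\hat z^T\Delta-h\|\hat z\|^2/2}\,Z_s/Z_{s+h}.
\]
When $x\sim\pi$, the ratio $Z_{s+h}/Z_s$ is the conditional density of $\Delta$ given $\mathsf Y_s$, relative to $\mathcal N(0,hI)$. Hence $\E\mathsf L=1$. Expanding gives
\[
\log\mathsf L=J_{s+h}-J_s-\tfrac h2\|\hat z-x\|^2+(\hat z-x)^T(B_{s+h}-B_s).
\]
Suppose that $x\in\cX$ and $|\hat z-x|^2\le D-\epsilon$. By Lemma~\ref{lem:path} and a Gaussian tail bound, $\log\mathsf L\ge nh\epsilon/4$ outside an event of exponentially small probability. By Markov's inequality, this inequality has probability at most $e^{-nh\epsilon/4}$. All exponents depend only on $K,s,h,\epsilon$.
\end{proof}

\begin{lemma}\label{lem:upper}
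Let the prior have a profile. Fix $\gamma$, a port $i$ and $\epsilon>0$, with $\gamma_1>0$ if $i=1$. There are $\kappa,c_0>0$, sets $\cX'$ with $\pi(\cX')\to1$, and a randomized estimator $f$ with the following property in the decoupled model. For any random $\tilde Y$ that is chosen without access to the seed of $f$,
\[
\Pr\Big(x\in\cX',\ \max_{i'}|\tilde Y_{i'}-Y_{i'}|\le\kappa,\ |f(y,\tilde Y)-z_i|^2>M_i(\gamma)+\epsilon\Big)\le e^{-c_0n}.
\]
In a block with singular values, $f$ is linear in $\tilde Y$ and polynomial in $\Lambda_\ell,\Lambda_\ell^T$.
\end{lemma}

\begin{proof}
In a block with an activation, approximate the scalar posterior mean in $L^2$ by a bounded Lipschitz function. For $i=4\ell-2$, estimate $z_i$ by $P(\Lambda_\ell^T\Lambda_\ell)(Y_i+\Lambda_\ell^TY_{i+1})$, and estimate $z_{i+1}$ by $\Lambda_\ell$ times this vector. Here $P$ is a polynomial that approximates $t\mapsto(\rho_{2\ell-1}^{-1}+\gamma_i+\gamma_{i+1}t)^{-1}$ uniformly on $[0,K^2]$.

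In both cases, the squared error at $Y$ is an average of independent, uniformly subexponential variables. Its mean can be made at most $M_i+\epsilon/4$. Bernstein's inequality and the Lipschitz property give the claim for small $\kappa$, with no restriction on $x$.

For $i=1$ we use randomized smoothing, as in \cite{smooth}. Put $s=\gamma_1$. Choose $h<s/2$ so that the average of $m$ on $[s-2h,s-h]$ is at most $m(s)+\epsilon/4$. Let $\cX'$ be the set where the average of $m_x$ on this interval is at most $m(s)+\epsilon/2$. Draw a Brownian bridge $\mathsf Y'$ on $[0,s]$ from $0$ to $\tilde Y_1$, and output
\[
f=\frac1h\int_{s-2h}^{s-h}\eta_u(\mathsf Y'_u)\,du .
\]
Let $p(x,\tilde Y_1)$ be the probability over the bridge that $|f-x|^2>m(s)+\epsilon$. If the endpoint is $Y_1$, then $\mathsf Y'$ has the law of $\mathsf Y$ given $x$. Jensen's inequality and Lemma~\ref{lem:path} give $\E[p(x,Y_1)\mid x]\le e^{-c_1n}$ for all $x\in\cX'$.

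The law of the path up to time $s-h$ depends on the endpoint only through that of $\mathsf Y'_{s-h}$, which is Gaussian with mean $(1-h/s)\tilde Y_1$ and covariance $h(1-h/s)I$. Moving the endpoint by at most $\kappa$ gives a likelihood ratio with second moment at most $e^{n\kappa^2/h}$. By Cauchy--Schwarz,
\[
p(x,\tilde Y_1)\le e^{n\kappa^2/(2h)}\,p(x,Y_1)^{1/2}\quad\text{whenever }|\tilde Y_1-Y_1|\le\kappa .
\]
Take expectations and choose $\kappa^2\le c_1h/2$.
\end{proof}

\begin{lemma}\label{lem:se}
(a) For $i\ge2$, the function $M_i$ is positive and continuous. Moreover, $F_{4L-1}\le K^2/\sigma^2$, and $F_{2e-1}(\gamma)\le K^2\gamma_{2e+1}$ for $e<2L$.

(b) If the prior has a profile, then $F$ is nonnegative and nondecreasing, and $\gamma^t$ is nondecreasing and bounded. If every port occurs infinitely often, its limit is the least fixed point of $F$.

(c) A non-constant i.i.d.\ prior with second moment below $K^2$, conditioned on the high-probability event $|x|\le K$, has its scalar minimum mean squared error as its profile.
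\end{lemma}

\begin{proof}
(a) For blocks with singular values, use the explicit formulas. In the other blocks, Gaussian likelihoods are positive, so the posterior is equivalent to the prior and $M_i>0$. In the last block this holds even if the argument of $\psi$ is revealed.

After scaling the observations to $\sqrt{\gamma_i}z_i+G_i$, the scalar joint law is continuous in total variation as a function of $\gamma$. The target has a fixed law with finite variance, so truncating it proves continuity of $M_i$.

Given the hidden noise, an entry of $Y_{2e+1}$ has Fisher information at most $K^2\gamma_{2e+1}$ about the corresponding entry of $z_{2e}$. The van Trees inequality gives $1/M_{2e}\le\rho_e^{-1}+\gamma_{2e}+K^2\gamma_{2e+1}$. In the last block, $\sigma^{-2}$ takes the place of $\gamma_{2e+1}$.

(b) Let $i\ge2$. Raising any coordinate of $\gamma$ cannot increase $M_i$. Raising $\gamma_i$ by $s$ gives an error at most $\Psi(M_i,s)$, by linear combination. So $F_{\bi}$ is nondecreasing, and it is nonnegative because $M_i(0)\le\rho_{e(i)}$.

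The same inequalities hold for $\E m_x(s)$. These functions are nonincreasing and their integrals converge to those of the continuous function $m$. They therefore converge pointwise, which covers $i=1$.

By induction, $\gamma^{t-1}\le\gamma^t\le F(\gamma^t)$, and $\gamma^t$ stays below every $\gamma$ with $F(\gamma)\le\gamma$. Part (a) bounds the odd coordinates, starting from the output. Since $F_{2e}$ depends only on coordinates with index below $2e$, the even coordinates are then bounded, starting from the input. By continuity, the limit is a fixed point, and it is the least one.

(c) Before conditioning, $J_s/n$ is an average of i.i.d.\ integrable terms. It converges to the scalar mutual information, which equals $\frac12\int_0^s\mathrm{mmse}$ \cite{gsv}. Conditioning multiplies $Z_s$ by the ratio of the posterior and prior masses of the ball, and this ratio tends to one in probability. Lemma~\ref{lem:path} then gives $\int_0^sm_x\to\int_0^s\mathrm{mmse}$. Finally, conditioning moves the mean by $o(1)$, so $m_x(0)$ tends to the scalar variance.
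\end{proof}

\end{document}
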